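\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Strategy-Proof Comparison of Two Experts:\\ Expectile Tests and Operator Monotone Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two experts announce fully supported forecasts over a finite set of outcomes, such as all histories of a given length, and a test divides one unit of rank between them. We determine all tests under which honesty maximizes each expert's expected rank and which use only the realized likelihood ratio and its distribution. No continuity is assumed. These tests are exactly the lotteries over the two dictatorships and a one-parameter family of bets, at a random price, on whether the likelihood ratio exceeds one of its expectiles. Consequently, a one-period scoring rule extends to such a test if and only if its price function is operator monotone, and the extension is unique up to ties. The restriction to likelihood ratios costs nothing in the worst case: for any strategy-proof test on arbitrarily large outcome sets, one of these lotteries inherits all of its closed convex guarantees that are stated in terms of likelihood ratios. As an application, a strategy-proof test that satisfies the error-free axiom of Kavaler and Smorodinsky at every finite horizon is, in the worst case, no better than a coin flip.
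\end{abstract}

\section{Introduction}

Suppose that a newspaper prints the forecasts of two weather services and declares that, when the season ends, it will keep only one of them. Each service now cares about being chosen. How can the newspaper choose without tempting the services to distort their forecasts?

Kavaler and Smorodinsky \cite{KS} model such a choice by a \emph{cardinal comparison test}. The test gives the experts ranks that add up to one, which may be read as their chances of being chosen. Their axioms single out the finite derivative test, under which each rank is proportional to the probability that the expert gave to what happened. Those axioms leave incentives aside, and the test rewards exaggeration. A service that believes in a $90\%$ chance of rain, and whose rival says $50\%$, raises its expected rank from $0.595$ to $0.600$ by saying $99\%$.

In this paper we keep the axiomatic approach and add incentives. We study two properties:

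\medskip
\textbf{Strategy-proof} - Whatever his rival announces, an expert maximizes his expected rank by announcing what he believes.

\medskip
\textbf{Likelihood-based} - The ranks depend only on the realized likelihood ratio and on the distribution of that ratio. Thus the names of the outcomes do not matter, and neither does an additional period in which the experts always agree.

\medskip
Each property alone is easy to obtain. The finite derivative test is likelihood-based, and a rescaled difference of bounded proper scores is strategy-proof. A scoring rule, however, commits its limited stakes before it is known where the experts disagree. A test that first locates the disagreement and then stakes the ranks on it gives each expert a reason to manipulate the location. We find all the likelihood-based ways around this difficulty.

Throughout, there are two experts. They announce complete forecasts in advance, every outcome receives positive probability, and neither expert revises his belief on account of the other's report.

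\subsection{Results}

For $\tau\in(0,1)$ we define the \emph{expectile test} $T^\tau$. It lets the experts bet on the event that the likelihood ratio exceeds its $\tau$-expectile, at a price drawn from a distribution that depends only on $\tau$. With this price distribution both experts prefer the same event, so neither gains by moving it. We let $T^0$ and $T^1$ be the two dictatorships.

Our main result, Theorem \ref{th:main}, is that a test is strategy-proof and likelihood-based if and only if it is a mixture of the tests $T^\tau$, $\tau\in[0,1]$. The mixing measure is unique and can be read from the ranks on two outcomes. Hence the first period determines the test in all periods, up to ties. Not every strategy-proof first period can be continued. The condition is that its price function be operator monotone in the sense of Loewner (Corollary \ref{cor:loewner}). The quadratic score meets this condition and the spherical score does not.

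Theorem \ref{th:reduction} concerns tests that need not be likelihood-based. For any strategy-proof test on arbitrarily large outcome sets, there is an expectile mixture whose ranks are limits of averages of the ranks of that test, taken over forecasts with the same distribution of likelihood ratios. Worst-case design with convex requirements therefore reduces to the choice of one probability measure on $[0,1]$.

Theorem \ref{th:axioms} applies this to the axioms of \cite{KS}, imposed at every finite horizon rather than in the limit. A strategy-proof error-free test has, in the worst case, no power to tell the experts apart, and no anonymous strategy-proof test is reasonable. The weaker demand that the expert with the lower likelihood never be preferred leaves, among likelihood-based strategy-proof tests, only the mixtures of $T^{1/2}$ with a fair coin.

\subsection{Related literature}

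Testing experts. Sandroni \cite{San} showed that an ignorant forecaster can pass any finite test that passes the truth. Al-Najjar and Weinstein \cite{AW} and Feinberg and Stewart \cite{FS} obtained positive results by testing experts against each other, and Kavaler and Smorodinsky \cite{KS0,KS} characterized likelihood ratio tests by axioms. The study of other axioms is proposed at the end of \cite{KS}.

Competing forecasters. Lichtendahl and Winkler \cite{LW} showed that competition induces exaggeration. Differences of proper scores were proposed as a remedy by Kilgour and Gerchak \cite{KG}, and were characterized, under further axioms, by Lambert et al.\ \cite{Lam}. Closest to our question is Witkowski et al.\ \cite{Wit}. They characterize the smooth, anonymous, strictly incentive compatible rules for two forecasters and one binary event, and they select the better forecaster in the long run when the events are believed to be independent. Their notion of incentive compatibility, unlike ours, allows an expert to learn from his rival's report. We place no restriction on the dependence between periods. A result of Jiao et al.\ \cite{Jiao} indicates why one must go beyond score differences: on three or more outcomes, the only Bregman divergences that respect sufficient statistics are those of the logarithmic score, which is unbounded.

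Allocation without money. A comparison test is also a rule for dividing goods between two agents with linear utilities, the problem of Guo and Conitzer \cite{GC}. Han et al.\ \cite{Han} characterize the smooth symmetric strategy-proof rules for two goods; see Cheung \cite{Che} for further results. On two outcomes our tests are random posted prices, as in Hagerty and Rogerson \cite{HR}. We know of no earlier characterization of the present kind for many outcomes.

Methods. Expectiles are due to Newey and Powell \cite{NP}. The rearrangement in Lemma \ref{lem:ineq} is familiar from law invariant risk measures \cite{Kus}, and the representing measure in Section \ref{sec:unique} is of Crofton type \cite{Amb}. Theorem \ref{th:reduction} is in the spirit of the Hunt--Stein theorem, and its proof borrows the harmonic weights of van Dam and Hayden \cite{vDH}. Corollary \ref{cor:loewner} resembles Petz's classification of monotone metrics \cite{Petz}, although no matrices appear in our problem.

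\section{Model}

In \cite{KS} a binary outcome is realized in each period, so that the ranks after $t$ periods are a function on $X=\{0,1\}^t$. We allow $X$ to be any finite set. A \emph{forecast} is a probability distribution on $X$ with full support. For a forecast $f$ and $w\in\mathbb R^X$ we write $f(w)=\sum_xf(x)w(x)$.

\subsection{Comparison tests}

\begin{definition}
A \emph{test on $X$} assigns to each pair of forecasts $(f,g)$ a vector $T(f,g)\in[0,1]^X$. If $x$ occurs, the first expert receives the rank $T(f,g)(x)$ and the second receives the rest. A \emph{test} consists of a test on every finite set.
\end{definition}

A test may use conditional forecasts that follow unrealized histories; Corollary \ref{cor:counter} explains why this is allowed. Put
\[
U(f,g)=f(T(f,g)),\qquad V(f,g)=g(T(f,g)),\qquad S=U-V .
\]
The probability of choosing the wrong expert is $1-U$ if the first expert is right and $V$ if the second is right. So $S$ is one minus the sum of the two error probabilities.

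\subsection{Desirable properties}

\begin{definition}
$T$ is \emph{strategy-proof} if, for all forecasts $f,g,\hat f,\hat g$ on the same set,
\[
f(T(f,g))\ge f(T(\hat f,g))\qquad\text{and}\qquad g(T(f,g))\le g(T(f,\hat g)).
\]
\end{definition}

In this case $U(\cdot,g)$ is a maximum of linear functions with coefficients in $[0,1]$. It is therefore convex and $1$-Lipschitz in the $\ell_1$ norm. Similarly $V(f,\cdot)$ is concave and $1$-Lipschitz.

The \emph{likelihood ratio} of a pair $(f,g)$ is $L=f/g$. The \emph{experiment} of the pair is the distribution of $L$ under $g$, which also determines its distribution under $f$. We call the pair a \emph{presentation} of its experiment, and we call it \emph{reduced} if $L$ is one-to-one.

\begin{definition}
$T$ is \emph{likelihood-based} if $T(f,g)(x)$ depends only on $L(x)$ and on the experiment of $(f,g)$.
\end{definition}

A \emph{splitting} from $X$ to $X'$ is a stochastic matrix $M$ whose rows have disjoint supports that cover $X'$. If $(f,g)$ is reduced, the presentations of its experiment are exactly the pairs $(fM,gM)$. Every finite set can be split into some $\{0,1\}^t$, so a strategy-proof likelihood-based test on these sets alone defines one on all finite sets.

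As in \cite{KS}, $T$ is \emph{anonymous} if $T(f,g)=1-T(g,f)$. We do not assume anonymity.

\section{A family of strategy-proof tests}

Fix $\tau\in(0,1)$ and write $\gamma=2\tau-1$. The \emph{$\tau$-expectile} of $L$ is the unique number $e_\tau$ such that
\[
\tau\,g\big((L-e_\tau)^+\big)=(1-\tau)\,g\big((e_\tau-L)^+\big).
\]
Note that $e_{1/2}=1$. If $f\ne g$, then $e_\tau$ is strictly increasing in $\tau$ and lies strictly between $\min L$ and $\max L$. A \emph{threshold rule} is a vector $\psi\in[0,1]^X$ that equals $1$ where $L>e_\tau$ and $0$ where $L<e_\tau$. Define
\[
d_\tau(\pi)=\tau\pi+(1-\tau)(1-\pi),\qquad W_\tau(\pi)=\frac{\tau\pi}{d_\tau(\pi)},\qquad c_\tau=\int_0^1\pi\,dW_\tau(\pi).
\]
Here $W_\tau$ is a distribution function on $[0,1]$, with density $\tau(1-\tau)/d_\tau^2$.

\begin{lemma}\label{lem:ratio}
The threshold rules are exactly the maximizers in
\[
r_\tau(f,g):=\max_{\psi\in[0,1]^X}\frac{f(\psi)-g(\psi)}{d_\tau(g(\psi))}.
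\]
In particular they satisfy $f(\psi)\ge g(\psi)$.
\end{lemma}

\begin{proof}
Put $e=1+\gamma r_\tau$. The expression
\[
f(\psi)-g(\psi)-r_\tau d_\tau(g(\psi))=g((L-e)\psi)-(1-\tau)r_\tau
\]
has maximum zero and the same maximizers as the ratio. These are the vectors equal to $1$ on $\{L>e\}$ and to $0$ on $\{L<e\}$. Moreover $g((L-e)^+)=(1-\tau)r_\tau$, so $g((e-L)^+)=(1-\tau)r_\tau+e-1=\tau r_\tau$. Hence $e=e_\tau$. Taking $\psi=0$ shows that $r_\tau\ge0$.
\end{proof}

The \emph{expectile test} $T^\tau$ takes a threshold rule $\psi$ and draws a price $\pi$ from $W_\tau$. If $g(\psi)<\pi<f(\psi)$, the experts bet, and the first expert's rank is $\psi(x)$. Otherwise his rank is $\pi$. Averaging over the price gives
\begin{equation}\label{eq:test}
T^\tau(f,g)(x)=c_\tau+\int_{g(\psi)}^{f(\psi)}(\psi(x)-\pi)\,dW_\tau(\pi)\ \in[0,1].
\end{equation}
We also set $T^0\equiv1$ and $T^1\equiv0$.

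\begin{definition}
An \emph{expectile mixture} is a test $T^m=\int T^\tau\,dm(\tau)$, where $m$ is a probability measure on $[0,1]$. Ties are broken by giving $\psi$, on $\{L=e_\tau\}$, any value that depends only on $\tau$ and the experiment.
\end{definition}

\begin{proposition}\label{prop:sp}
Every expectile mixture is strategy-proof and likelihood-based.
\end{proposition}

\begin{proof}
Only the strategy-proofness of $T^\tau$, $0<\tau<1$, needs proof. Let $0\le b\le a\le1$ and $r=(a-b)/d_\tau(b)$. The substitution $\pi=b+s\,d_\tau(b)$, for which $d_\tau(\pi)=(1+\gamma s)d_\tau(b)$, gives
\begin{align*}
\int_b^a(a-\pi)\,dW_\tau=\int_b^a\big(W_\tau(\pi)-W_\tau(b)\big)\,d\pi&=P_\tau(r):=\tau(1-\tau)\int_0^r\frac{s\,ds}{1+\gamma s},\\
\int_b^a(\pi-b)\,dW_\tau&=Q_\tau(r):=\tau(1-\tau)\int_0^r\frac{s\,ds}{(1+\gamma s)^2}.
\end{align*}
Both are increasing functions of the same ratio $r$. By Lemma \ref{lem:ratio}, honest reports yield $U=c_\tau+P_\tau(r_\tau)$ and $V=c_\tau-Q_\tau(r_\tau)$.

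Suppose that the first expert believes $f$ and reports $\hat f$. Let $\psi$ be the resulting rule, and put $a=f(\psi)$ and $b=g(\psi)$. Since $\hat f(\psi)\ge b$, his expected rank minus $c_\tau$ is
\[
\int_b^{\hat f(\psi)}(a-\pi)\,dW_\tau\le P_\tau\Big(\frac{(a-b)^+}{d_\tau(b)}\Big)\le P_\tau(r_\tau(f,g)).
\]
If instead the second expert reports $\hat g$, then with the same notation his expected rank minus $1-c_\tau$ is
\[
\int_{\hat g(\psi)}^{a}(\pi-b)\,dW_\tau\le Q_\tau\Big(\frac{(a-b)^+}{d_\tau(b)}\Big)\le Q_\tau(r_\tau(f,g)).\qedhere
\]
\end{proof}

The proof shows that the expected ranks under $T^m$ do not depend on how ties are broken. Put
\[
H_\tau(r)=P_\tau(r)+Q_\tau(r)=\frac{\tau(1-\tau)r^2}{1+\gamma r},\qquad c=m(\{0\})+\int_{(0,1)}c_\tau\,dm .
\]
Then $V^m=U^m-S^m$, where
\begin{equation}\label{eq:values}
S^m=\int_{(0,1)}H_\tau(r_\tau)\,dm(\tau),\qquad U^m=c+\int_{(0,1)}\int_0^{r_\tau}H_\tau(r)\,\frac{dr}{r}\,dm(\tau).
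\end{equation}

\begin{example}
For $\tau=\frac12$ the price is uniform and the bet is on the event $A=\{f>g\}$. In the absence of ties,
\[
T^{1/2}=\tfrac12+\tfrac12\big[(1_A-g(A))^2-(1_A-f(A))^2\big].
\]
This is a difference of quadratic scores, on an event selected by the reports themselves.
\end{example}

\begin{remark}\label{rem:sym}
Exchanging the experts replaces $\tau,e_\tau,\psi,\pi$ by $1-\tau,1/e_\tau,1-\psi,1-\pi$. So $T^m$ is anonymous if $m$ is symmetric about $\frac12$ and ties are broken by $\psi=\frac12$. As the total variation distance between $f$ and $g$ tends to one, $r_\tau\to1/(1-\tau)$ and $H_\tau(r_\tau)\to1$. Hence both error probabilities tend to zero exactly when $m$ gives no weight to the dictatorships.
\end{remark}

\section{Uniqueness}\label{sec:unique}

We now show that there are no other tests with the two properties.

\begin{theorem}\label{th:main}
A test is strategy-proof and likelihood-based if and only if it is an expectile mixture $T^m$. The measure $m$ is unique, and it is determined by the ranks on two outcomes.
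\end{theorem}

We prove a stronger statement, which is needed in Section \ref{sec:general}. Call an experiment \emph{regular} for $T$ if the pair $(U,V)$ is the same at all of its presentations.

\begin{proposition}\label{prop:core}
Let $T$ be a strategy-proof test. Suppose that every reduced pair is a limit of reduced pairs, on the same set, whose experiments are regular. Then there is a probability measure $m$ on $[0,1]$ such that $U=U^m$ and $V=V^m$ at every regular experiment.
\end{proposition}

The idea is to encode an experiment by a concave curve. Either expert can move this curve on his own, so strategy-proofness describes its first-order effect on both $U$ and $V$. The two descriptions are compatible only if distinct parts of the curve contribute additively. Then $S$ is the mass, under a fixed measure, of the region above the curve, and a differential equation identifies this measure.

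\subsection{Risk curves}

The \emph{risk curve} of an experiment, and its normalization, are
\[
B(u)=\sum_x\min\{(1-u)f(x),\,ug(x)\},\qquad \beta(u)=\frac{B(u)}{u(1-u)}\qquad(0\le u\le1),
\]
with $\beta(0)=\beta(1)=1$. We always relate $B$ and $\beta$ in this way. The function $\beta$ belongs to $C[0,1]$ and depends continuously on $(f,g)$. The trivial experiment, $f=g$, has the curve $B_0(u)=\min\{u,1-u\}$.

The risk curves are exactly the concave piecewise affine functions that agree with $B_0$ near $0$ and $1$. Indeed, a kink at $v$ where the slope drops by $\delta$ corresponds to an outcome with $f(x)=v\delta$ and $g(x)=(1-v)\delta$.

For a reduced pair, number the outcomes $1,\dots,n$ by decreasing $L$, and put $a_k=f(\{1,\dots,k\})$ and $b_k=g(\{1,\dots,k\})$. The affine pieces of $B$ are $u$, $1-u$ and the \emph{inner pieces}
\[
\ell_k(u)=(1-u)(1-a_k)+ub_k\qquad(1\le k<n).
\]
Let $\mathcal B$ be the closure in $C[0,1]$ of the set of normalized risk curves. The next two lemmas assume the hypotheses of Proposition \ref{prop:core}. Their proofs are in Appendix \ref{app}.

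\begin{lemma}\label{lem:ineq}
The values of $U$ and $V$ at regular experiments extend to continuous functions on $\mathcal B$. For these extensions, every experiment has weights $\mu_k\ge0$, with $\sum_k\mu_k\le1$, such that
\begin{equation}\label{eq:S}
S(\beta)=\sum_k\mu_k(a_k-b_k)
\end{equation}
and, for all $\hat\beta\in\mathcal B$,
\begin{equation}\label{eq:ineq}
\begin{aligned}
U(\hat\beta)&\ge U(\beta)+\sum_k\mu_k\inf_{0<v<1}\frac{\ell_k(v)-\hat B(v)}{1-v},\\
V(\hat\beta)&\le V(\beta)-\sum_k\mu_k\inf_{0<v<1}\frac{\ell_k(v)-\hat B(v)}{v}.
\end{aligned}
\end{equation}
Moreover, for all $\beta,\hat\beta\in\mathcal B$,
\begin{equation}\label{eq:lip}
U(\hat\beta)\ge U(\beta)-\max(\hat\beta-\beta)^+,\qquad V(\hat\beta)\le V(\beta)+\max(\hat\beta-\beta)^+ .
\end{equation}
\end{lemma}

Until the end of the proof of Proposition \ref{prop:core}, the symbols $U,V,S$ refer to these extensions.

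\begin{lemma}\label{lem:additive}
Let $\beta_0,\beta_1,\dots$ be normalized risk curves. There are finite nonnegative measures $\mu_{ij}$ on $[0,1]$ such that the signed measures $N_{ij}=(\beta_i-\beta_j)\mu_{ij}$ satisfy
\[
N_{ij}+N_{jk}=N_{ik},\qquad S(\beta_j)-S(\beta_i)=\int dN_{ij},\qquad U(\beta_j)-U(\beta_i)=\int u\,dN_{ij}(u).
\]
\end{lemma}

\subsection{The characterization}

\begin{proof}[Proof of Proposition \ref{prop:core}]
Put $c=U(\beta_0)$, where $\beta_0$ belongs to the trivial experiment. By \eqref{eq:S}, $S(\beta_0)=0$. Define
\[
\Delta=\{(u,z):0<z\le B_0(u)\},\qquad R_B=\{(u,z)\in\Delta:z>B(u)\}.
\]

\emph{Step 1: a representing measure.} We construct a measure $\rho$ on $\Delta$ such that, for every experiment,
\begin{equation}\label{eq:crofton}
S(\beta)=\rho(R_B),\qquad U(\beta)-c=\int_{R_B}u\,d\rho .
\end{equation}
Let $B_1,B_2,\dots$ list all minima of $B_0$ and finitely many affine functions that have rational coefficients and are positive on $[0,1]$. Apply Lemma \ref{lem:additive}. The measures $N_{0j}$ are nonnegative, have mass at most one, and are carried by $(0,1)$. Let $n_j$ be their densities with respect to $\nu=\sum_j2^{-j}N_{0j}$, with $n_0=0$. Since $N_{0j}-N_{0i}=(\beta_i-\beta_j)\mu_{ij}$, for $\nu$-almost every $u$ we have
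\begin{equation}\label{eq:order}
B_i(u)\ge B_j(u)\ \Longrightarrow\ n_i(u)\le n_j(u)\qquad\text{for all }i,j.
\end{equation}
For such $u$ and $0<z\le B_0(u)$, put $\Phi(u,z)=\sup\{n_j(u):B_j(u)>z\}$, with $\sup\emptyset=0$. This is finite by \eqref{eq:order}. It is nonincreasing and right-continuous in $z$, and it vanishes at $z=B_0(u)$. So $\Phi(u,z)=\rho_u((z,B_0(u)])$ for a measure $\rho_u$. Let $\rho=\nu(du)\rho_u(dz)$.

Given a risk curve $B$, replace each inner piece by rational affine functions that decrease strictly to it. This gives a decreasing sequence of listed curves $B_j$ whose normalizations converge uniformly to $\beta$, and which exceed $B$ strictly wherever $B<B_0$. By \eqref{eq:order}, $n_j(u)$ increases to $\Phi(u,B(u))$ along this sequence. Monotone convergence and the continuity of $S$ and $U$ give \eqref{eq:crofton}.

The regions $R_B$ with $B=\min\{B_0,\epsilon\}$ exhaust $\Delta$ as $\epsilon\downarrow0$, so $\rho(\Delta)\le1$. The upper boundary $z=B_0(u)$ is $\rho$-null. To see this, take $B=(1-s)B_0+s\min\{B_0,\epsilon\}$ with $s>0$. Then $R_B$ contains the part of that boundary over $(\epsilon,1-\epsilon)$, while \eqref{eq:S} gives $S(\beta)\le1-2B(\frac12)\le s$. From now on we work in the interior of $\Delta$.

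\emph{Step 2: new coordinates.} The map
\[
\tau=\frac{u-z}{1-2z},\qquad r=\frac{1-2z}{1-u}
\]
is a homeomorphism from the interior of $\Delta$ onto $\{0<\tau<1,\ 0<r<1/(1-\tau)\}$. Direct computation gives
\[
\frac{u}{1-u}=1+\gamma r,\qquad (1-u)(1-a)+ub-z=(1-u)\big[r\,d_\tau(b)-(a-b)\big].
\]
Since $B(u)=\min_\psi[(1-u)(1-f(\psi))+ug(\psi)]$, it follows that $R_B=\{r<r_\tau(f,g)\}$. Let $m$ be the $\tau$-marginal of $\rho$. Write $\rho=m(d\tau)\rho^\tau(dr)$ with probability measures $\rho^\tau$, and put $F_\tau(r)=\rho^\tau((0,r))$.

\emph{Step 3: a differential equation.} Given a reduced pair $(f,g)$, let $\beta^s$ belong to the pair $(g+s(f-g),g)$, for $0\le s\le1$. This pair has the same numbers $b_k$, while $a_k-b_k$ and $r_\tau$ are multiplied by $s$. Apply \eqref{eq:ineq} at $\beta^s$ with $\hat\beta=\beta^{\hat s}$, and bound $\hat B$ by its own $k$th piece. Together with \eqref{eq:S}, this yields
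\[
U(\beta^{\hat s})\ge U(\beta^s)+(\hat s-s)\,S(\beta^s)/s\qquad(0<s,\hat s\le1).
\]
So $U(\beta^s)$ is convex in $s$ with subgradient $S(\beta^s)/s$, and it is continuous at $s=0$. By \eqref{eq:crofton},
\begin{equation}\label{eq:ray}
\int_{R_B}u\,d\rho=U(\beta)-c=\int_0^1S(\beta^s)\,\frac{ds}{s}=\int\!\!\int_0^{r_\tau}F_\tau(r)\,\frac{dr}{r}\,dm(\tau).
\end{equation}
Thus the measures $u\rho$ and $m(d\tau)F_\tau(r)\,dr/r$ agree on all the sets $R_B$. An increasing sequence of these sets exhausts the space, so the two measures have the same finite mass. The sets $R_B$ are closed under finite unions, so their complements form a $\pi$-system. This system generates the Borel sets, because the countably many sets $R_{B_j}$ separate points. Hence the two measures are equal.

It follows that, for $m$-almost every $\tau$, the function $F_\tau$ is locally absolutely continuous and
\[
F_\tau'(r)=\frac{F_\tau(r)}{ur}=\Big(\frac2r-\frac{\gamma}{1+\gamma r}\Big)F_\tau(r).
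\]
Therefore $F_\tau$ is a multiple of $r^2/(1+\gamma r)$. It tends to $1$ at $r=1/(1-\tau)$, so $F_\tau=H_\tau$. Now \eqref{eq:crofton} and \eqref{eq:ray} are the two formulas in \eqref{eq:values}.

\emph{Step 4: the dictatorships.} Take $f=(a,1-a)$ and $g=(b,1-b)$, and let $a\to1$ and $b\to0$. Then $V\to c-\int c_\tau\,dm$ and $U\to c+\int(1-c_\tau)\,dm$. Both limits lie in $[0,1]$. We may therefore extend $m$ to a probability measure on $[0,1]$ by
\begin{equation}\label{eq:ends}
m(\{0\})=c-\int_{(0,1)}c_\tau\,dm,\qquad m(\{1\})=1-c-\int_{(0,1)}(1-c_\tau)\,dm .
\end{equation}
With this measure, $U=U^m$ and $V=V^m$.
\end{proof}

The ranks can be recovered from their expectations, as the next lemma states. Its proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:ranks}
Let $T$ be a strategy-proof test on $X$ with $U=U^m$. At every reduced pair, $T(f,g)=T^m(f,g)$ for some way of breaking ties.
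\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
One direction is Proposition \ref{prop:sp}. If $T$ is strategy-proof and likelihood-based, every experiment is regular. By Proposition \ref{prop:core} and Lemma \ref{lem:ranks}, $T$ agrees with an expectile mixture at all reduced pairs, and hence at all pairs.

For $f=(a,1-a)$ and $g=(b,1-b)$ with $a\ge b$, the ranks under $T^m$ at the two outcomes are
\begin{equation}\label{eq:binary}
c+\int_b^a(1-\pi)\,dW(\pi)\qquad\text{and}\qquad c-\int_b^a\pi\,dW(\pi),
\end{equation}
where $W=\int_{(0,1)}W_\tau\,dm$. These ranks determine $c$, and their difference $W(a)-W(b)$ determines $W$. With $\theta=\tau/(1-\tau)$ and $\zeta=(1-\pi)/\pi$ we have $W(\pi)=\int\theta(\theta+\zeta)^{-1}dm$. The uniqueness theorem for the Stieltjes transform shows that $W$ determines $m$ on $(0,1)$. The rest of $m$ is given by \eqref{eq:ends}.
\end{proof}

\subsection{Which one-period tests can be continued?}

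Take any continuous nondecreasing \emph{price function} $W$ on $(0,1)$, and a number $c$, such that the ranks \eqref{eq:binary} always lie in $[0,1]$. Together with relabeling of the two outcomes, this defines a test on two outcomes. By Schervish's representation \cite{Sch}, the ranks \eqref{eq:binary} equal $c$ plus the difference of the experts' scores under the proper scoring rule with weight $dW$.

A function $W$ on an interval is \emph{operator monotone} if $W(A)-W(A')$ is positive semidefinite whenever $A-A'$ is, for Hermitian matrices $A,A'$ of any size with spectra in that interval.

\begin{corollary}\label{cor:loewner}
The test \eqref{eq:binary} is the restriction to two outcomes of a strategy-proof likelihood-based test if and only if $W$ is operator monotone on $(0,1)$. The extension is then unique up to ties.
\end{corollary}

\begin{proof}
Loewner's theorem \cite[Section V.4]{Bha} states that the operator monotone functions of $t\in(-1,1)$ are, up to an additive constant, the integrals of $t/(1+\gamma t)$ against finite nonnegative measures on $\gamma\in[-1,1]$. With $t=2\pi-1$,
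\[
W_\tau(\pi)-W_\tau(\tfrac12)=2\tau(1-\tau)\,\frac{t}{1+\gamma t}.
\]
So the price function of an expectile mixture is operator monotone.

Conversely, let $W$ be operator monotone. It is bounded, because $W(a)-W(b)\le1$, so its measure has no atom at $\gamma=\pm1$. Thus $dW=\int_{(0,1)}dW_\tau\,dm$ for a measure $m$ of mass $W(1-)-W(0+)$. Letting $a\to1$ and $b\to0$ in \eqref{eq:binary} shows that the numbers \eqref{eq:ends} are nonnegative. The resulting $T^m$ is an extension. Necessity and uniqueness follow from Theorem \ref{th:main}.
\end{proof}

The quadratic score has a linear price function, and it extends. For the spherical score, $W'$ is proportional to $(\pi^2+(1-\pi)^2)^{-3/2}$, which has a strict maximum at $\frac12$. Every $W_\tau'$ is convex, so the spherical score has no extension, however small the stakes.

\begin{corollary}\label{cor:counter}
Suppose that a strategy-proof likelihood-based test on the sets $\{0,1\}^t$ uses only the realized history and the conditional forecasts made along it. Then it is constant.
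\end{corollary}

\begin{proof}
Let both experts give probability $\epsilon$ to the outcome $1$ in the first period. After that outcome, let them give probabilities $a>b$ to a second $1$. If they also forecast $a$ and $b$ after the outcome $0$, the rank at the history $(1,1)$ is the first number in \eqref{eq:binary}. If they agree after the outcome $0$, the forecasts are within $\epsilon$ in total variation, and by \eqref{eq:test} and dominated convergence the rank tends to $c$ as $\epsilon\to0$. The two ranks are equal by assumption. So $W$ is constant and $m((0,1))=0$.
\end{proof}

\section{Tests that are not likelihood-based}\label{sec:general}

A general test may treat the presentations of an experiment differently. Let $(f,g)$ be reduced and let $M$ be a splitting. We call the vector $M\,T(fM,gM)$ a \emph{profile} of $T$ at $(f,g)$. It lists the expected ranks conditional on each value of the likelihood ratio. The two experts agree on these conditional expectations.

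\begin{theorem}\label{th:reduction}
Let $T$ be a strategy-proof test on each of the finite sets $Y_1,Y_2,\dots$, where $|Y_n|\to\infty$. There is an expectile mixture $T^m$ such that, for every reduced pair $(f,g)$, the vector $T^m(f,g)$ lies in the closed convex hull of the profiles of $T$ at $(f,g)$.
\end{theorem}

\begin{proof}
Let $\bar T$ be the average of $T$ over all relabelings of $Y_n$. It is strategy-proof and commutes with relabelings, and its profiles are averages of profiles of $T$. All limits in $n$ are taken along one free ultrafilter.

\emph{Step 1: harmonic splittings.} Given a finite set $X$ and a large $n$, divide $Y_n$ into $|X|$ blocks, each of size at least $\lfloor|Y_n|/|X|\rfloor$. Let $K_X^n$ be the splitting whose row $x$ is proportional to $1,\frac12,\frac13,\dots$ on block $x$. We claim that for every splitting $M$ from $X$ to $X'$, the columns of $MK_{X'}^n$ can be permuted so that its rows differ from those of $K_X^n$ by $o(1)$ in $\ell_1$.

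Put $N=\lfloor|Y_n|/|X'|\rfloor$ and $Z=\sum_{j\le|Y_n|}1/j$. Let $\theta_1,\dots,\theta_l$ be the nonzero entries in row $x$ of $M$. Row $x$ of $MK_{X'}^n$ has a separate entry of size at least $\theta_i/(j'Z)$ for each $i\le l$ and $j'\le N$. For $j\le N$ we have $\sum_i\min\{N,\lfloor\theta_i(j+l)\rfloor\}\ge j$, so the $j$th largest entry in this row is at least $1/((j+l)Z)$. Move that entry to the $j$th place of block $x$. The rows have disjoint supports, so one permutation does this for all $x$ and $j\le N$. The two rows indexed by $x$ now share a mass of at least $\sum_{j\le N}1/((j+l)Z)$, which tends to one. This proves the claim.

\emph{Step 2: limit tests.} For sequences $K=(K^n)$ and $\hat K=(\hat K^n)$ of splittings from $X$ to $Y_n$ whose rows differ by $o(1)$, define
\[
T^{K,\hat K}(f,g)=\lim_nK^n\,\bar T(fK^n,g\hat K^n)=\lim_n\hat K^n\,\bar T(fK^n,g\hat K^n).
\]
This is a strategy-proof test on $X$: use the first expression for the first expert and the second for the second. Each expert's expected rank under $\bar T$ is $1$-Lipschitz in his own forecast, so
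\begin{equation}\label{eq:link}
U^{K,\hat K}=U^{\hat K,\hat K},\qquad V^{K,\hat K}=V^{K,K}.
\end{equation}
Define a test $T^*$ by $T^*=T^{K_X,K_X}$ on each finite set $X$. Given a splitting $M$ of $X$, let $K=K_X$, let $\hat K$ be the permuted sequence of Step 1, and put $\hat T=T^{\hat K,\hat K}$. Since $\bar T$ commutes with relabelings, $\hat T(f,g)=M\,T^*(fM,gM)$. So the experiment of a reduced pair is regular for $T^*$ exactly when $(\hat U,\hat V)=(U^*,V^*)$ at that pair for every $M$.

\emph{Step 3: regular experiments are dense.} At pairs of equal forecasts $U=V$, so \eqref{eq:link} gives $\hat U=\hat V=U^*=V^*$ there. In particular the trivial experiment is regular.

Fix a reduced pair $f\ne g$, and put $h_s=g+s(f-g)$. This is a forecast for $s$ in a bounded open interval $J\supset[0,1]$, and $(h_s,h_t)$ is reduced for $s\ne t$. For any strategy-proof test, the number
\[
y(s,t)=(f-g)\big(T(h_s,h_t)\big)\in[-1,1]
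\]
is a subgradient of the convex function $s\mapsto U(h_s,h_t)$ and a supergradient of the concave function $t\mapsto V(h_s,h_t)$. So $y$ is nondecreasing in $s$ and nonincreasing in $t$, and
\begin{equation}\label{eq:envelope}
U(h_s,h_t)=U(h_t,h_t)+\int_t^sy(\sigma,t)\,d\sigma,\qquad V(h_s,h_t)=V(h_s,h_s)+\int_s^ty(s,\sigma)\,d\sigma .
\end{equation}
Let $y^*$ and $\hat y$ belong to $T^*$ and $\hat T$. By \eqref{eq:link}, the function $y$ of $T^{K,\hat K}$ is a subgradient of the same convex functions as $\hat y$, and a supergradient of the same concave functions as $y^*$. Hence
\begin{equation}\label{eq:squeeze}
y^*(s_0,t_0)\le\hat y(s,t)\le y^*(s_1,t_1)\qquad\text{whenever }s_0<s<s_1\text{ and }t_0>t>t_1 .
\end{equation}
The monotone function $t\mapsto\int_Jy^*(\sigma,t)\,d\sigma$ is continuous outside a countable set. At a point of continuity, $y^*(\cdot,t\pm\epsilon)\to y^*(\cdot,t)$ in $L^1(J)$. Then \eqref{eq:envelope} and \eqref{eq:squeeze} give $\hat U(h_s,h_t)=U^*(h_s,h_t)$ for all $s$. In the same way $\hat V(h_s,h_t)=V^*(h_s,h_t)$ for $s$ outside a countable set. Neither exceptional set depends on $M$. Therefore Proposition \ref{prop:core} applies to $T^*$ and provides a measure $m$.

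\emph{Step 4: all experiments are regular.} On a dense set of pairs $(s,t)$ we now have
\[
y^*(s,t)=\frac{S^m(h_s,h_t)}{s-t}.
\]
The right side is continuous for $s\ne t$. By \eqref{eq:squeeze}, it equals $\hat y(s,t)$ for all $s\ne t$ and every $M$, including the identity. By \eqref{eq:envelope}, the experiment of $(f,g)$ is regular.

So $U^*=U^m$ everywhere. By Lemma \ref{lem:ranks}, ties can be broken so that $T^m=T^*$ at a reduced presentation of each experiment. By construction, $T^*$ is there a limit of averages of profiles of $T$.
\end{proof}

Since $U$ and $V$ are linear functions of the profile, Theorem \ref{th:reduction} and Proposition \ref{prop:sp} have the following consequence.

\begin{corollary}\label{cor:design}
For each experiment $E$, let $C(E)\subset\mathbb R^2$ be closed and convex. The following are equivalent.
\begin{enumerate}
\item On arbitrarily large finite sets there are strategy-proof tests with $(U,V)\in C(E)$ at every presentation of every $E$.
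\item There is a probability measure $m$ on $[0,1]$ with $(U^m,V^m)\in C(E)$ at every $E$.
\end{enumerate}
\end{corollary}

\begin{example}
Fix a nontrivial experiment. The largest value of $S$ that strategy-proof tests on arbitrarily large sets can guarantee at all of its presentations is $\sup_\tau H_\tau(r_\tau)$. Now $H_\tau(r_\tau)$ is the maximum over $k$ of $(a_k-b_k)(W_\tau(a_k)-W_\tau(b_k))$, and $W_\tau$ adds the constant $\log\frac\tau{1-\tau}$ to log odds. Maximizing over this constant gives the value
\[
\max_k\ (a_k-b_k)\tanh\Big(\frac14\log\frac{a_k(1-b_k)}{b_k(1-a_k)}\Big).
\]
Without incentives the value would be $\max_k(a_k-b_k)$.
\end{example}

\section{Error-freeness and reasonableness in finite time}

The finite derivative test is $\mathcal D=L/(1+L)$. In \cite{KS}, error-freeness and reasonableness are conditions on the limit of the ranks. The test $\mathcal D$ also satisfies them at each finite horizon, where they take the following form. A test is \emph{error-free} if its rank always lies between $\frac12$ and $\mathcal D$. It is \emph{reasonable} if its rank is at least $\mathcal D$ where $L>1$ and at most $\mathcal D$ where $L<1$. Each of these implies that the test is \emph{faithful}, by which we mean that its rank is at least $\frac12$ where $L>1$ and at most $\frac12$ where $L<1$.

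\begin{theorem}\label{th:axioms}
Let $T$ be a strategy-proof test on arbitrarily large finite sets, and let $T^m$ be as in Theorem \ref{th:reduction}.
\begin{enumerate}
\item If $T$ is faithful, then $T^m=\alpha T^{1/2}+(1-\alpha)\frac12$ for some $\alpha\in[0,1]$.
\item If $T$ is error-free, then $T^m\equiv\frac12$. For every experiment, the infimum of $S$ over its presentations is zero.
\item If $T$ is anonymous, then for all $\Lambda>1$ and $\epsilon>0$ there are forecasts and an outcome with likelihood ratio $\Lambda$ and rank below $\frac12+\epsilon$. In particular $T$ is not reasonable.
\end{enumerate}
\end{theorem}

\begin{proof}
Faithfulness and error-freeness are closed convex conditions on profiles, so $T^m$ inherits them.

(1) Letting $a\downarrow b$ in \eqref{eq:binary} gives $c=\frac12$. Take a pair on two outcomes with $a>b$ and with expectiles $e_\tau$. Add a third outcome with likelihood ratio $\lambda<1$ and with probability tending to zero, and renormalize the other two. Choose $\lambda$ outside the countable set $\{e_\tau:m(\{\tau\})>0\}$. By \eqref{eq:test}, the rank at the third outcome tends to
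\begin{equation}\label{eq:probe}
\frac12+\int_{(0,1)}\int_b^a\big(1_{\{e_\tau<\lambda\}}-\pi\big)\,dW_\tau(\pi)\,dm(\tau).
\end{equation}
This is at most $\frac12$. Let $\lambda\uparrow1=e_{1/2}$ and then $b\downarrow0$. Since $W_\tau(a)\ge\tau a$, we obtain
\[
a\int_{(0,1/2)}\tau\,dm\le\int_{(0,1/2)}W_\tau(a)\,dm\le\int_{(0,1)}\int_0^a\pi\,dW_\tau\,dm\le a\int_{(0,1)}W_\tau(a)\,dm .
\]
Divide by $a$ and let $a\downarrow0$. This gives $m((0,\frac12))=0$. Exchanging the experts gives $m((\frac12,1))=0$. Finally, $c=\frac12$ forces $m(\{0\})=m(\{1\})$.

(2) By (1), the limit \eqref{eq:probe} equals $\frac12-\frac\alpha2(a^2-b^2)$. It is at least $\lambda/(1+\lambda)$ for $\lambda$ arbitrarily close to $1$, so $\alpha=0$. Thus zero lies in the closed convex hull of the values of $S$ at the presentations of any experiment. These values are nonnegative, because $S=g\big((L-1)(T-\frac12)\big)$.

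(3) Anonymity gives the rank $\frac12$ at equal forecasts, so $c=\frac12$. In \eqref{eq:binary} take $a=\Lambda b$ with $b$ small. The rank under $T^m$ at the first outcome is then below $\frac12+\epsilon$. The same holds for some profile of $T$, and hence at some outcome with likelihood ratio $\Lambda$.
\end{proof}

If $T$ is likelihood-based then $T=T^m$. So, by Remark \ref{rem:sym}, $T^{1/2}$ is, up to ties, the only faithful, strategy-proof, likelihood-based test whose error probabilities vanish as the forecasts become mutually singular.

\section{Concluding remarks}

For two experts with fully supported forecasts, the strategy-proof likelihood-based tests correspond, up to ties, to the probability measures on $[0,1]$. On large outcome sets these tests are as good as any strategy-proof test, in the worst-case sense of Theorem \ref{th:reduction}. The proof relies on there being two experts whose ranks add up to exactly one. We leave open the characterization for three or more experts, and for a tester who may dismiss both.

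\subsection{Implications}

The results can be read as statements about allocation without money. Let $X$ be a set of divisible goods, let $f$ and $g$ be the normalized, strictly positive, linear utilities of two agents, and let $T(f,g)(x)$ be the first agent's share of good $x$. The second agent receives the remainder. A rule is likelihood-based exactly when it is unaffected by renaming the goods or by cutting a good into homogeneous lots.

Theorem \ref{th:main} lists all strategy-proof rules of this kind. Apart from the dictatorships, each of them draws a parameter $\tau$ and initial shares $\pi$ and $1-\pi$. It then offers a single trade, in which the goods are divided at the $\tau$-expectile of the ratio of the two valuations. By Corollary \ref{cor:design}, any closed convex guarantee on the two utilities that is unaffected by renaming and cutting, and that strategy-proof rules can provide for arbitrarily many goods, is provided by one of these rules.

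\appendix
\section{Missing proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:ineq}]
\emph{Step 1: one rank vector for all deviations.} Let $(f,g)$ be a reduced pair on $\{1,\dots,n\}$ with a regular experiment $E$. Spread each outcome $k$ uniformly over a circle $C_k$ of length one, so that $f$ and $g$ become measures on the union of the circles. A \emph{rival} is a probability measure with a positive step density, of one of two kinds: a measure $\hat f$ such that $(\hat f,g)$ has a regular experiment $\hat E$, or a measure $\hat g$ such that $(f,\hat g)$ has a regular experiment $\hat E$.

We claim that there is $w\in[0,1]^n$ with $f(w)=U(E)$ and $g(w)=V(E)$ such that, for all rivals of the respective kinds,
\begin{equation}\label{eq:rival}
U(\hat E)\ge\sum_kw_k\hat f(C_k),\qquad V(\hat E)\le\sum_kw_k\hat g(C_k).
\end{equation}
By compactness, it suffices to satisfy finitely many of these inequalities up to an arbitrarily small error. Rotate the given rivals by all multiples of $1/N$. This does not change their experiments. Cut the circles into finitely many arcs on which all the rotated densities are constant. On the finite set of arcs, $(f,g)$ presents $E$. Let $\tilde w$ be its rank vector under $T$, and let $w_k$ be the mean of $\tilde w$ over $C_k$.

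Regularity gives $f(w)=U(E)$ and $g(w)=V(E)$. By strategy-proofness and the regularity of $\hat E$, the integral of $\tilde w$ against any rotation of $\hat f$ is at most $U(\hat E)$. The average of the $N$ rotated densities is within $O(1/N)$ of a constant on each circle. Averaging therefore gives the first inequality in \eqref{eq:rival}, up to $O(1/N)$. The second is symmetric.

\emph{Step 2: the weights.} Put $\mu_k=w_k-w_{k+1}$. Take arcs of equal $g$-mass $\delta>0$ in $C_k$ and $C_{k+1}$, and obtain $\hat f$ from $f$ by exchanging the likelihood ratios on them. The experiment is still $E$, and \eqref{eq:rival} gives $\delta(L(k)-L(k+1))\mu_k\ge0$. So $\mu_k\ge0$, and $\sum_k\mu_k=w_1-w_n\le1$. Summation by parts gives $U(E)=w_n+\sum\mu_ka_k$ and $V(E)=w_n+\sum\mu_kb_k$, which proves \eqref{eq:S}.

Let $\hat E$ be any regular experiment. Lay the circles end to end, and choose $\hat f$ so that its density with respect to $g$ is nonincreasing and has the distribution $\hat E$. Put $\hat a_k=\hat f(C_1\cup\dots\cup C_k)$. By \eqref{eq:rival},
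\[
U(\hat E)\ge U(E)+\sum_k\mu_k(\hat a_k-a_k).
\]
The first $k$ circles carry the highest likelihood ratios of $(\hat f,g)$. So $\hat B(v)=(1-v)(1-\hat a_k)+vb_k$ for some $v\in(0,1)$, and for this $v$ we have $\hat a_k-a_k=(\ell_k(v)-\hat B(v))/(1-v)$. This proves the first inequality in \eqref{eq:ineq} for regular experiments. The second follows in the same way from a rival $\hat g$ whose density with respect to $f$ is nondecreasing.

\emph{Step 3: extension.} Since $\ell_k\ge B$, each infimum in \eqref{eq:ineq} is at least $-\max(\hat\beta-\beta)^+$. This gives \eqref{eq:lip} for regular experiments. These are dense in $\mathcal B$, so $U$ and $V$ extend continuously and \eqref{eq:lip} persists. The infima are Lipschitz in $\hat\beta$, so \eqref{eq:ineq} extends to all $\hat\beta\in\mathcal B$.

Finally, approximate an arbitrary reduced pair by regular ones, and pass to a subsequence along which the weights converge. Each infimum is a finite concave function of $(a_k,b_k)\in(0,1)^2$, and is therefore continuous. Hence \eqref{eq:S} and \eqref{eq:ineq} hold in the limit.
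\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:additive}]
Let $\mathcal S$ be the set of $\beta\in C^2[0,1]$ with $\beta(0)=\beta(1)=1$ and $B''<0$ on $[0,1]$. It is convex, and it is open in the $C^2$ norm among functions with these boundary values. Let $\mathcal P$ be the space of polynomials that vanish at $0$ and $1$. We write $\partial_\varphi$ for the two-sided derivative in the direction $\varphi$, and $u\varphi$ for the function $u\mapsto u\varphi(u)$.

\emph{Step 1: smooth curves.} For $\beta\in\mathcal S$, let $B^{(n)}$ be the minimum of the tangents to $B$ at $0,\frac1n,\dots,1$. The first and last tangents are $u$ and $1-u$, so $B^{(n)}$ is a risk curve. Since $0\le B^{(n)}-B\le C\min\{u,1-u,1/n\}^2$ for a constant $C$, we have $\beta^{(n)}\to\beta$ uniformly. Thus $\mathcal S\subset\mathcal B$.

Conversely, every normalized risk curve is a uniform limit of polynomials in $\mathcal S$. The Bernstein polynomials $G_n$ of a risk curve $B$ are concave and converge uniformly to $B$. They vanish at $0$ and $1$, and for large $n$ their slopes there are $1$ and $-1$. If $B(u)=u$ on $[0,\delta]$, concavity gives $G_n(\delta)/\delta\le G_n(u)/u\le1$ on $(0,\delta]$, and similarly near $1$. So $G_n/(u(1-u))\to\beta$ uniformly. Mixing in the constant function $1$ with weight $1/n$ puts these polynomials in $\mathcal S$.

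\emph{Step 2: a first-order identity.} Let $\beta\in\mathcal S$ and $\varphi\in\mathcal P$. We claim that
\begin{equation}\label{eq:first}
\partial_\varphi U(\beta)=\partial_{u\varphi}S(\beta)\qquad\text{whenever both derivatives exist.}
\end{equation}
Place the weights $\mu_k$ of $B^{(n)}$ at the points where the corresponding pieces touch $B$. Along a subsequence, these measures converge weakly to a measure $\mu$. There is $\eta>0$ such that the tangent $\ell$ to $B$ at any point $u$ satisfies $\ell(v)-B(v)\ge\eta(u-v)^2$. For $\hat\beta=\beta+\epsilon\varphi$, with $|\epsilon|$ small, it follows that
\[
\frac{\ell(v)-\hat B(v)}{1-v}\ge\eta(u-v)^2-\epsilon v\varphi(v)\ge-\epsilon u\varphi(u)-C\epsilon^2,
\]
where $C$ depends only on $\eta$ and $\varphi$. Likewise $(\ell(v)-\hat B(v))/v\ge-\epsilon(1-u)\varphi(u)-C\epsilon^2$. Apply \eqref{eq:ineq} at $B^{(n)}$ and let $n\to\infty$:
\[
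U(\beta+\epsilon\varphi)\ge U(\beta)-\epsilon\!\int\! u\varphi\,d\mu-C\epsilon^2,\qquad S(\beta+\epsilon\varphi)\ge S(\beta)-\epsilon\!\int\!\varphi\,d\mu-2C\epsilon^2 .
\]
These inequalities hold for both signs of $\epsilon$ and for every $\varphi\in\mathcal P$, with the same $\mu$. So both sides of \eqref{eq:first} equal $-\int u\varphi\,d\mu$.

\emph{Step 3: smoothing.} Consider first finitely many polynomials $\beta_i\in\mathcal S$, with convex hull $\mathcal K$. The functions $\varphi_l=u^l(1-u)$, $l\ge1$, form a basis of $\mathcal P$. Let $t_1,t_2,\dots$ be independent random variables with a smooth density supported in $[-1,1]$, and put
\[
\xi=\delta\sum_{l\ge1}2^{-l}t_l\frac{\varphi_l}{\|\varphi_l\|_{C^2}},\qquad S_\delta(\beta)=\mathbb E\,S(\beta+\xi),\qquad U_\delta(\beta)=\mathbb E\,U(\beta+\xi).
\]
For small $\delta>0$ we have $\beta+\xi\in\mathcal S$ for all $\beta$ in a $C^2$ neighborhood of $\mathcal K$ in $\mathcal S$. On each affine space $1+\operatorname{span}(\varphi_1,\dots,\varphi_l)$, the functions $S_\delta$ and $U_\delta$ are convolutions with a smooth kernel, so they are smooth near $\mathcal K$.

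By \eqref{eq:lip}, $U$ and $S$ are Lipschitz. Rademacher's theorem, applied to finitely many of the coordinates $t_l$, shows that both derivatives in \eqref{eq:first} exist at $\beta+\xi$ almost surely. Dominated convergence then gives
\begin{equation}\label{eq:smooth}
\partial_\varphi U_\delta=\partial_{u\varphi}S_\delta\qquad(\varphi\in\mathcal P)
\end{equation}
at all polynomials near $\mathcal K$. The mixed second derivatives of $U_\delta$ are symmetric, so
\[
\partial_{u\varphi}\partial_{\tilde\varphi}S_\delta=\partial_\varphi\partial_{u\tilde\varphi}S_\delta\qquad(\varphi,\tilde\varphi\in\mathcal P).
\]
By induction and linearity, the same identity holds with $u$ replaced by any polynomial $\chi$. In other words, the one-form $\varphi\mapsto\partial_{\chi\varphi}S_\delta$ is closed near $\mathcal K$.

\emph{Step 4: the measures.} By \eqref{eq:lip}, the linear functional
\[
\varphi\mapsto-\int_0^1\partial_\varphi S_\delta\big((1-s)\beta_i+s\beta_j\big)\,ds
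\]
on $\mathcal P$ is bounded above by $2\max\varphi^+$. The space $\mathcal P$ is dense among continuous functions vanishing at $0$ and $1$. So this functional is integration against a nonnegative measure $\mu_{ij}$ of mass at most $2$.

The integral of the closed one-form along the segment from $\beta_i$ to $\beta_j$ is $\int\chi\,dN_{ij}$, where $N_{ij}=(\beta_i-\beta_j)\mu_{ij}$. Its integral around a triangle vanishes for every polynomial $\chi$, so $N_{ij}+N_{jk}=N_{ik}$. Taking $\chi=1$, and then $\chi=u$ together with \eqref{eq:smooth}, gives the other two identities of the lemma for $S_\delta$ and $U_\delta$.

Now let the $\beta_i$ be as in the lemma. At stage $n$, approximate $\beta_0,\dots,\beta_n$ within $1/n$ by polynomials in $\mathcal S$, and carry out the construction with $\delta\le1/n$. Along a diagonal subsequence all the measures $\mu_{ij}$ converge weakly on $[0,1]$. The three identities pass to the limit.
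\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ranks}]
If $X$ is a single point, then $T=U$ and there is nothing to prove. Otherwise $f\ne g$. Say that $w\in\mathbb R^X$ \emph{supports} a convex function at $f$ if $\hat f\mapsto\hat f(w)$ lies below that function and touches it at $f$. By strategy-proofness, $T(f,g)$ supports $U^m(\cdot,g)$.

By Lemma \ref{lem:ratio}, $r_\tau(\cdot,g)$ is the maximum of finitely many affine functions, indexed by $\psi\in\{0,1\}^X$. If $e_\tau$ is not a value of $L$, exactly one of them is active at $f$. Then $c_\tau+P_\tau(r_\tau(\cdot,g))$ is differentiable at $f$, and $T^\tau(f,g)$ is its only supporting vector. By dominated convergence, the same holds for the integral over all such $\tau$ together with $\tau\in\{0,1\}$.

Only finitely many $\tau$ remain. Because the pair is reduced, exactly two affine functions are active for each of them. The supporting vectors of $c_\tau+P_\tau(r_\tau(\cdot,g))$ then form a segment. Up to additive constants, its endpoints are $P_\tau'(r_\tau)\psi/d_\tau(g(\psi))$ for the two active rules $\psi$. These are the vectors \eqref{eq:test}, since
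\[
P_\tau'(r_\tau)/d_\tau(g(\psi))=W_\tau(f(\psi))-W_\tau(g(\psi)).
\]
As the value of $\psi$ at the tied outcome moves from $0$ to $1$, the vector \eqref{eq:test} moves continuously and remains a supporting vector, by Proposition \ref{prop:sp}. So it covers the segment. The subdifferential of a finite sum of convex functions at an interior point is the sum of their subdifferentials, and the lemma follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AW} Al-Najjar NI, Weinstein J (2008) Comparative testing of experts. \emph{Econometrica} 76:541--559.

\bibitem{Amb} Ambartzumian RV (1976) A note on pseudo-metrics on the plane. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 37:145--155.

\bibitem{Bha} Bhatia R (1997) \emph{Matrix Analysis} (Springer).

\bibitem{Che} Cheung YK (2016) Better strategyproof mechanisms without payments or prior: An analytic approach. \emph{Proc. IJCAI}; arXiv:1604.05243.

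\bibitem{FS} Feinberg Y, Stewart C (2008) Testing multiple forecasters. \emph{Econometrica} 76:561--582.

\bibitem{GC} Guo M, Conitzer V (2010) Strategy-proof allocation of multiple items between two agents without payments or priors. \emph{Proc. AAMAS}.

\bibitem{HR} Hagerty KM, Rogerson WP (1987) Robust trading mechanisms. \emph{J. Econom. Theory} 42:94--107.

\bibitem{Han} Han L, Su C, Tang L, Zhang H (2011) On strategy-proof allocation without payments or priors. \emph{Proc. WINE}.

\bibitem{Jiao} Jiao J, Courtade TA, No A, Venkat K, Weissman T (2014) Information measures: The curious case of the binary alphabet. \emph{IEEE Trans. Inform. Theory} 60:7616--7626.

\bibitem{KS0} Kavaler I, Smorodinsky R (2019) On comparison of experts. \emph{Games Econom. Behav.}; arXiv:1710.09461.

\bibitem{KS} Kavaler I, Smorodinsky R (2019) A cardinal comparison of experts. arXiv:1908.10649.

\bibitem{KG} Kilgour DM, Gerchak Y (2004) Elicitation of probabilities using competitive scoring rules. \emph{Decision Anal.} 1:108--113.

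\bibitem{Kus} Kusuoka S (2001) On law invariant coherent risk measures. \emph{Adv. Math. Econom.} 3:83--95.

\bibitem{Lam} Lambert NS, Langford J, Wortman Vaughan J, Chen Y, Reeves DM, Shoham Y, Pennock DM (2015) An axiomatic characterization of wagering mechanisms. \emph{J. Econom. Theory} 156:389--416.

\bibitem{LW} Lichtendahl KC, Winkler RL (2007) Probability elicitation, scoring rules, and competition among forecasters. \emph{Management Sci.} 53:1745--1755.

\bibitem{NP} Newey WK, Powell JL (1987) Asymmetric least squares estimation and testing. \emph{Econometrica} 55:819--847.

\bibitem{Petz} Petz D (1996) Monotone metrics on matrix spaces. \emph{Linear Algebra Appl.} 244:81--96.

\bibitem{San} Sandroni A (2003) The reproducible properties of correct forecasts. \emph{Internat. J. Game Theory} 32:151--159.

\bibitem{Sch} Schervish MJ (1989) A general method for comparing probability assessors. \emph{Ann. Statist.} 17:1856--1879.

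\bibitem{vDH} van Dam W, Hayden P (2003) Universal entanglement transformations without communication. \emph{Phys. Rev. A} 67:060302.

\bibitem{Wit} Witkowski J, Freeman R, Wortman Vaughan J, Pennock DM, Krause A (2023) Incentive-compatible forecasting competitions. \emph{Management Sci.}; arXiv:2101.01816.

\end{thebibliography}

\end{document}
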